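# Worst-Case Content Replication in Large Distributed Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cluster of $m$ caches, each of which stores $k$ of $n$ contents and serves one request per time-slot. Requests are matched to caches after they arrive, and one transmission from a central server satisfies all requests for a content. We ask how many transmissions are needed if a single placement of whole contents must serve *every* batch of $m$ requests. Assume that $t=mk/n$ and $n/k\ge2$ are integers. If $m/n$ exceeds an absolute constant, the answer is exactly $\lceil (m-t)/(t+1)\rceil$. This is the Maddah-Ali–Niesen coded caching rate, rounded up, and it is reached without coding or splitting any content. If $n/m$ is bounded and $t,n/k\to\infty$, the answer is $(1+o(1))\frac nk\max\{1,\ln\frac nm\}$. Replication therefore keeps pace with coded caching until the catalog has $e$ contents per cache, and falls behind logarithmically after that. The logarithm disappears for i.i.d. requests of unknown popularity. For arbitrary batches, neither coded delivery nor content splitting removes it on its own.

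## I. Introduction

Video on Demand services store content near their users to relieve the link to a central server. Moharir and Karamchandani [1] modeled such a system as a cluster of caches behind a root node. A request can be sent to any cache, each cache serves one request at a time, and a content fetched by the root serves everyone who asked for it. Their Knapsack Storage policy sometimes leaves the most popular contents uncached, since fetching such a content once is cheaper than storing enough copies of it.

This policy, like the later analyses [2], [3], relies on a known popularity distribution. The observation behind it suggests that this knowledge may be dispensable. A batch concentrated on a few contents is cheap to broadcast, and a batch spread over many contents should be easy to match. We ask what the hardest batch costs. To our knowledge, this question has not been studied.

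There is a natural benchmark. When users are tied to fixed caches, the coded caching scheme of Maddah-Ali and Niesen [4] serves every batch at rate
$$R_{\rm MN}=\frac{m-t}{t+1},\qquad t=\frac{mk}{n}.$$
It splits each content into $\binom mt$ pieces and broadcasts sums of pieces. We determine when the freedom to match can replace both operations.

### A. Contributions

Let $R^*$ be the optimal worst-case rate for whole contents and batches of $m$ requests. We assume that $t$ and $n/k\ge2$ are integers.

1. *Exact rate.* There is an absolute constant $C_0$ such that $R^*=\lceil R_{\rm MN}\rceil$ whenever $m\ge C_0n$, for every cache size (Theorem 3).
2. *A threshold at $n=em$.* For bounded $n/m$ and $t,n/k\to\infty$, we have $R^*\sim R_{\rm MN}\max\{1,\ln(n/m)\}$ (Theorems 1 and 2). A random placement and a simple matching policy attain this rate.
3. *Comparison with other settings.* In the same limit, the minimax expected rate for i.i.d. requests is $(1+o(1))n/k$, with no threshold (Theorem 4). For arbitrary batches and fixed $n/m$, coded delivery alone saves nothing and splitting alone asymptotically saves at most half (Theorem 5). The worst-case gain from using both is therefore unbounded as $n/m$ grows.

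## II. Setting

We use the system of [1], with $n$ contents of unit size and $m$ caches. Throughout,
$$c=\frac nm,\qquad b=\frac nk,\qquad t=\frac mb,\qquad q=1-\frac1b,\qquad \Lambda=\max\{1,\ln c\},$$
and $b\ge2$ and $t\ge1$ are integers.

### A. Storage Model

A placement $\Gamma$ stores at most $k$ whole contents on each cache. For a set $S$ of contents, $\Gamma(S)$ is the set of caches that store some member of $S$. We write $u(S)=1-|\Gamma(S)|/m$ for the fraction of caches that store none. Content $i$ has $t_i$ copies, so $\sum_i t_i\le nt$.

### B. Request Model

A batch is any vector $d$ of nonnegative integers with $\sum_i d_i=m$, where $d_i$ is the number of requests for Content $i$. It may depend on the placement. We write $d(S)=\sum_{i\in S}d_i$.

### C. Service Model

A set of contents is *servable* if all its requests can be matched to distinct caches that store the requested contents. The server broadcasts some contents, and the remaining ones must form a servable set. Let $R(\Gamma,d)$ be the least number of broadcasts needed.

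### D. Goal

The goal is to determine $R^*=\min_\Gamma\max_d R(\Gamma,d)$.

## III. Preliminaries

By Hall's theorem, a set $K$ is servable if and only if $d(S)\le|\Gamma(S)|$ for all $S\subseteq K$. We also note that
$$R_{\rm MN}=\frac{(b-1)t}{t+1},\qquad \lceil R_{\rm MN}\rceil=\Big\lfloor\frac m{t+1}\Big\rfloor\le b-1 .$$

We use three standard probabilistic facts.

- **(F1)** Suppose that any $j$ of $N$ given events occur together with probability at most $p^j$, for every $j$. Then the probability that at least $(p+\gamma)N$ of them occur is at most $e^{-2\gamma^2N}$. Indeed, their number $X$ satisfies $\mathbb E(1+z)^X\le(1+zp)^N$ for $z\ge0$, so the Chernoff–Hoeffding argument applies (see [16]).
- **(F2)** The coordinates $Y_j$ of a multivariate hypergeometric vector are negatively associated [17]. In particular, $\mathbb E\prod_j f(Y_j)\le\prod_j\mathbb Ef(Y_j)$ for nonnegative nondecreasing $f$.
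- **(F3)** If changing one of $m$ independent variables changes a function $Q$ by at most $A$, then $\mathbb P(Q\le\mathbb EQ-x)\le e^{-2x^2/(mA^2)}$ [18].

## IV. Main Results and Discussion

The theorems are proved in Section V, and the supporting lemmas in the Appendix.

### A. Converse

**Theorem 1.** *We have $R^*\ge\lceil R_{\rm MN}\rceil$. If $c>1$, then also*
$$R^*\ge\Big\lfloor\frac{(m-t)\ln c}{t+\ln c}\Big\rfloor .$$

*Remark 1.* The two bounds come from opposite kinds of batch. The first requests a few contents, each once more than it has copies. The second requests $m$ distinct contents that are all absent from some set of caches. Before rounding, the bounds coincide at $c=e$.

### B. Our Policy

**Storage policy: Partition Storage.** Draw $t$ independent, uniformly random partitions of the catalog into $b$ blocks of size $k$. Store each of the $tb=m$ blocks on its own cache.

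**Matching policy: Broadcast Most Requested, with parameter $r$.** Broadcast the $r$ contents with the most requests in the batch. Serve the other requests by a maximum matching.

**Theorem 2.** *Fix $C\ge1$ and $\varepsilon>0$, and let $t\to\infty$ with $n\le Cm$. With probability tending to one, Partition Storage yields a placement on which Broadcast Most Requested with $r=\lceil(1+\varepsilon)\Lambda n/k\rceil$ serves every batch. If also $n/k\to\infty$, then*
$$R^*=(1+o(1))\,\frac nk\max\Big\{1,\ln\frac nm\Big\}.$$

For smaller catalogs the error term vanishes entirely. The placement we use stores each random partition twice.

**Theorem 3.** *There is an absolute constant $C_0$ such that, whenever $m\ge C_0n$,*
$$R^*=\Big\lceil\frac{m-t}{t+1}\Big\rceil .$$

This includes the regime of [1] in which $k$ and $c$ are fixed and $m\to\infty$, provided $c\le1/C_0$. Our value of $C_0$ is very large, and we have not tried to reduce it. The next result shows that equality can hold with $c$ close to one, but does not extend to all $c\le e$.

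**Proposition 1.**

*(i) Let $b$ be a prime power and $\nu\ge2$. If $n=b^\nu$, $k=b^{\nu-1}$ and $m=b(b^\nu-1)/(b-1)$, then $R^*=\lceil R_{\rm MN}\rceil=b-1$.*

*(ii) Fix $t$ and $k\ge t+2$. Then $R^*>\lceil R_{\rm MN}\rceil$ for all sufficiently large $m$.*

For example, take 961 contents and 992 caches of size 31. An explicit placement serves every batch of 992 requests with 30 broadcasts, and no placement does so with 29.

*Remark 2.* For $n<m$, the rate $R_{\rm MN}$ can be improved slightly with fixed matching. The optimum under uncoded placement is $R_{\rm MN}\big(1-\binom{m-n}{t+1}/\binom m{t+1}\big)$ [5], which is at least $(1-e^{-k})R_{\rm MN}$.

### C. Alternative Distributed Caching Settings

*1) Unknown popularity.* Suppose that the $m$ requests are i.i.d., as in [1], but their distribution $p$ is chosen after the placement. Let $R^*_{\rm iid}=\min_\Gamma\sup_p\mathbb E_p[R(\Gamma,d)]$.

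**Theorem 4.** *If $n/m$ is bounded and $t,n/k\to\infty$, then $R^*_{\rm iid}=(1+o(1))\,n/k$.*

*Remark 3.* The logarithm in Theorem 2 needs batches with few repeated requests. Independent requests always produce repetitions, and broadcasting the repeated contents frees enough caches.

*2) Splitting and coding.* Now let each user connect to a distinct cache, chosen after the batch is known. The user must decode without error from that cache and the broadcast. Contents are independent and uniformly distributed, and rates are measured in contents.

**Theorem 5.** *(i) For every placement $\Gamma$ of whole contents and every batch $d$, the least rate with arbitrary coded delivery equals $R(\Gamma,d)$.*

*For the next two statements, fix $c$ and let $k,n/k\to\infty$.*

*(ii) If caches may store parts of contents but nothing is coded, the worst-case rate is at least $(\frac12-o(1))\Lambda n/k$.*

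*(iii) With arbitrary placement and delivery, the optimal worst-case rate lies between $(\frac14-o(1))n/k$ and $R_{\rm MN}$.*

*Remark 4.* By (i), Theorems 1–3 remain valid with coded delivery. By (iii), replication is asymptotically within a factor of four of every scheme when $c\le e$. By (ii), the conclusion of [1] that flexible matching makes coding unnecessary does not carry over to arbitrary batches and large $c$.

## V. Proofs

For a set $S$ of contents, we write $s=|S|$ and $\sigma=s/b$.

**Lemma 1.** *Fix an integer $C\ge1$ and $\gamma\in(0,1)$. Fix $\alpha\in(0,1)$ with $\alpha\ln(eC/\alpha)\le1/10$. As $t\to\infty$ with $n\le Cm$, Partition Storage has the following properties with probability tending to one, uniformly in the other parameters.*

*(a) If $\sigma\le\gamma/8$, then $|\Gamma(S)|\ge(1-\gamma)ts$.*

*(b) If $\sigma\le10$, then $u(S)\le q^s+\gamma$.*

*(c) If $\sigma\ge10$ and $s\le\alpha m$, then $u(S)\le1/(4\sigma)$.*

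*(d) For any $h\le b/\gamma$ caches, at most $ne^{-h/b}+\gamma m$ contents are absent from all of them.*

We may apply the lemma with finitely many values of $\gamma$ at once.

### A. Proof of Theorem 1

Let $\ell=\lfloor m/(t+1)\rfloor$. The $\ell$ least replicated contents have at most $\ell t$ copies in total. Request each of them $t_i+1$ times, and complete the batch arbitrarily. This uses at most $\ell(t+1)\le m$ prescribed requests and forces $\ell$ broadcasts.

Now let $c>1$, let $h$ be the second bound, and choose $h$ caches uniformly at random. Content $i$ is absent from all of them with probability $f(t_i)$, where
$$f(x)=\prod_{j=0}^{h-1}\Big(1-\frac{x}{m-j}\Big)_+ .$$
This function is a product of nonnegative, nonincreasing convex functions, so it is convex and nonincreasing. The expected number of absent contents is therefore at least
$$nf(t)\ge n\Big(1-\frac t{m-h}\Big)^h\ge n\exp\Big(-\frac{ht}{m-h-t}\Big)\ge\frac nc=m .$$
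Hence some $h$ caches miss $m$ contents. Request each of these once. At most $m-h$ requests can be matched, so $h$ broadcasts are needed. ∎

The proof uses only that there are at most $nt$ copies in total, that $t<m$, and that $m/(t+1)\le n$.

### B. Proof of Theorem 2

Let $S$ consist of requested contents outside the $r$ most requested ones, so that $s\le m$. Each of the top $r$ contents has at least $d(S)/s$ requests. Hence $d(S)\le ms/(s+r)$, and by Hall's theorem it suffices to prove
$$u(S)\le\frac r{s+r}\qquad\text{for }1\le s\le m. \tag{1}$$
We take $C$ to be an integer, put $\gamma_1=\varepsilon/(1+\varepsilon)$, and consider four ranges. In the first three we use only $r\ge(1+\varepsilon)b$, which gives $r/(s+r)\ge1/(1+\sigma)$.

- If $\sigma\le\gamma_1/8$, Lemma 1(a) gives $1-u(S)\ge\sigma/(1+\varepsilon)\ge s/r$, which implies (1).
- If $\gamma_1/8\le\sigma\le10$, Lemma 1(b) with a small enough $\gamma$ gives $u(S)\le e^{-\sigma}+\gamma\le1/(1+\sigma)$.
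- If $\sigma\ge10$ and $s\le\alpha m$, Lemma 1(c) gives $u(S)\le1/(4\sigma)\le1/(1+\sigma)$.

In the last range, $y=s/m$ lies in $[\alpha,1]$. If (1) fails, then $S$ is absent from $h=\lceil mr/(s+r)\rceil$ caches. We have $h=O(b)$ and $r/m=O(1/t)$, so $h/b\ge(1+\varepsilon/2)\Lambda/y$ for large $t$. Moreover,
$$ce^{-\Lambda/y}\le e^{\Lambda(1-1/y)}\le e^{1-1/y}\le y .$$
For small enough $\gamma$, Lemma 1(d) applies and gives
$$y\le ce^{-h/b}+\gamma\le ye^{-\varepsilon/2}+\gamma .$$
This is false once $\gamma<\alpha(1-e^{-\varepsilon/2})$, which proves (1). The asymptotic formula follows from Theorem 1. ∎

### C. Proof of Theorem 3

Theorem 1 gives the lower bound. For the upper bound, draw $\tau=\lceil t/2\rceil$ independent random partitions. Store all of them, and store the first $\lfloor t/2\rfloor$ a second time.

For $i\ne j$, let $w(i,j)$ be the number of the $\tau$ partitions in which $i$ and $j$ share a block. Put $w(i,i)=0$, and extend $w$ to sets by summing over ordered pairs. We use two further lemmas.

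**Lemma 2.** *If $t/k$ exceeds a suitable absolute constant, then with probability at least $1/2$, every set $X$ with $|X|\le1.06\,b$ satisfies $w(X,X)\le0.56\,t|X|$.*

**Lemma 3.** *Let $\mathcal H$ be a set of contents with $d_i\le t$, and put $v_i=t+1-d_i$. If $w(X,X)\le0.56\,t|X|$ for all $X\subseteq\mathcal H$, then there is a servable $K\subseteq\mathcal H$ with $\sum_{i\in\mathcal H\setminus K}v_i\le0.85\,t|K|$.*

The hypothesis $m\ge C_0n$ means that $t\ge C_0k$. In particular, we may assume that $t$ exceeds any absolute constant.

Our placement is the union of two Partition Storage placements, with $\lceil t/2\rceil$ and $\lfloor t/2\rfloor$ partitions. Apply Lemma 1 with $C=1$ to each. Properties (a)–(c) pass to the union, because $|\Gamma(S)|$ adds and $u(S)$ averages. For large $C_0$, the size restriction in (c) holds for every $S$.

Let $\eta=10^{-5}$, and let $\kappa>0$ be the absolute constant defined in Case 1. We can fix a placement that satisfies:

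- the conclusion of Lemma 2;
- (a) with $\gamma=\eta$ and with $\gamma=1/250$;
- (b) with $\gamma=\min\{\eta,\kappa/3\}$;
- (c) for all $S$ with $\sigma\ge10$.

Given a batch, relabel the contents so that $d_1\ge d_2\ge\cdots$. Put $r=\lfloor m/(t+1)\rfloor$ and $g=d_{r+1}$. Since $(r+1)(t+1)>m$, we have $g\le t$.

**Case 1: $g\le(1-\eta)t$.** Broadcast Contents $1,\dots,r$, and put $x=g/t$. Any nonempty set $S$ of other contents has $d(S)\le\min\{gs,\,m-rg\}$. Since $r\ge(b-1)t/(t+1)$, it suffices to show
$$u(S)\le\max\Big\{1-x\sigma,\ xq\,\frac t{t+1}\Big\}. \tag{2}$$

If $\sigma\le\eta/8$, then (a) gives $u(S)\le1-x\sigma$.

If $\sigma\ge10$, then $u(S)\le1/(4\sigma)$. This is at most $1-x\sigma$ when $x\sigma\le3/4$. Otherwise it is less than $x/3\le xqt/(t+1)$.

In the remaining range, put $z=(s-1)/b$. Then $\sigma=1-q+z$ and $q^s\le qe^{-z}$. Consider
$$F(x,q,z)=\max\{1-x(1-q+z),\,xq\}-qe^{-z}$$
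on the compact set defined by $0\le x\le1-\eta$, $\frac12\le q\le1$, $0\le z\le10$ and $1-q+z\ge\eta/8$. If $x>e^{-z}$, then $F>0$. Otherwise,
$$F\ge(1-q)(1-x)+q(1-e^{-z})-xz .$$
For $z>0$ the right side is at least $1-e^{-z}-ze^{-z}>0$. For $z=0$ it equals $(1-q)(1-x)>0$.

Thus $F$ has a positive minimum $\kappa$. Property (b) now gives (2), provided $1/t\le\kappa/3$.

**Case 2: $g>(1-\eta)t$.** Here we choose the contents to broadcast more carefully. Call a requested content *overloaded* if $d_i>t$, *heavy* if $0.95t<d_i\le t$, and *light* otherwise.

None of the first $r+1$ contents is light, and Content $r+1$ is heavy. The other contents receive at most $m-(r+1)g\le2\eta m$ requests in total. In particular, the light contents receive at most $2\eta m$ requests.

Let $\mathcal H$ be the set of heavy contents, so that $|\mathcal H|\le1.06\,b$. Put $V=\sum_{i\in\mathcal H}v_i$. A heavy content among the first $r+1\le b$ has $v_i\le\eta t+1$. Every heavy content has $v_i\le0.05t+1\le d_i$. Hence
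$$1\le V\le b(\eta t+1)+2\eta m\le4\eta m .$$

Lemma 3 gives a servable $K\subseteq\mathcal H$ with $V\le(0.9t+1)|K|\le0.91(t+1)|K|$. Passing to a subset, we may assume
$$|K|=\Big\lceil\frac V{0.91(t+1)}\Big\rceil\le5\eta b+1 .$$

Let $B$ be a set of light contents that maximizes $d(B)-|\Gamma(B)\setminus\Gamma(K)|$. Comparison with the empty set gives
$$|\Gamma(B)\setminus\Gamma(K)|\le d(B)\le2\eta m. \tag{3}$$
By maximality, every set $S$ of light contents disjoint from $B$ has $d(S)\le|\Gamma(S)\setminus\Gamma(K\cup B)|$. So $K$, together with the light contents outside $B$, is servable.

We claim that $|B|\le0.09|K|$.

- Suppose $b<10^4$. Then $|K|=1$ and $t>10\eta m$. By (b) with $s=2$, each light content has at least $qt-\eta m>4\eta m$ caches outside $\Gamma(K)$. So (3) forces $B=\emptyset$.
- Suppose $b\ge10^4$. Then (3) gives $|\Gamma(K\cup B)|\le7\eta m+t<2\cdot10^{-4}m$. By (a) with $\gamma=1/250$, any $\lfloor b/2000\rfloor$ contents occupy more than $4\cdot10^{-4}m$ caches. Hence $|K\cup B|<b/2000$, and (a) applies to $K\cup B$. With (3), this gives
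$$0.996\,t(|K|+|B|)\le t|K|+0.95\,t|B|,$$
which implies the claim.

Broadcast the overloaded contents, $\mathcal H\setminus K$, and $B$. Let $\rho$ be their number. Each overloaded content has at least $t+1$ requests, and $(t+1)|\mathcal H|=d(\mathcal H)+V$. Therefore
$$(t+1)\rho\le m+V-(t+1)(|K|-|B|)\le m+V-0.91(t+1)|K|\le m .$$
So $\rho\le r$. ∎

### D. Proof of Proposition 1

(i) Identify the contents with the points of $\mathbb F_b^\nu$ and the caches with its affine hyperplanes. Each point lies in $t$ hyperplanes, and two points share $(t-1)/b$ of them. Cauchy–Schwarz, as in Corrádi's lemma [13], gives
$$|\Gamma(S)|\ge\frac{(st)^2}{st+s(s-1)t/b}=\frac{ms}{s+b-1}.$$
This is (1) with $r=b-1$. Since $t\ge b$, Theorem 1 gives the same value.

(ii) We may assume that all caches are full. Put $r=\lfloor m/(t+1)\rfloor$. It suffices to force $r+1$ broadcasts using at most $r(t+1)$ requests. At least $n/(t+1)\ge r+1$ contents have $t_i\le t$.

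Suppose that at least $t+1$ contents have $t_i<t$. Choose $r+1$ contents with $t_i\le t$, including $t+1$ of these, and request each $t_i+1$ times. This uses at most $r(t+1)$ requests.

Otherwise, all but a bounded number of caches store only contents with exactly $t$ copies. For large $m$, we can choose $t+1$ such caches with pairwise disjoint contents. Request each of their contents $t$ times. Each chosen cache then forces $k-1$ broadcasts using $kt\le(k-1)(t+1)-1$ requests. Force the remaining broadcasts with other contents that have $t$ copies, at $t+1$ requests each. The total is again at most $r(t+1)$. ∎

### E. Proof of Theorem 4

*Lower bound.* Take the $\ell=\lfloor(1-\varepsilon)b\rfloor$ least replicated contents, and choose $p$ so that $p_i\ge(t_i+\varepsilon t)/m$ for each of them. This is possible because $\ell(1+\varepsilon)t\le m$. By monotonicity in $p_i$ and Chebyshev's inequality,
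$$\mathbb P(d_i\le t_i)\le\frac{t_i+\varepsilon t}{(\varepsilon t)^2}.$$
These probabilities sum to $o(\ell)$, so the expected rate is at least $(1-o(1))\ell$.

*Upper bound.* Let $n\le Cm$. Use Partition Storage and Broadcast Most Requested with $r=\lceil(1+\varepsilon)b\rceil$. The first three ranges in the proof of Theorem 2 give Hall's condition for $s\le\alpha m$.

Fix an integer $A$ with $Ce^{-A}\le\alpha/2$. By Lemma 1(d) with $\gamma\le\min\{\alpha/2,1/A\}$, a set with $s>\alpha m$ is absent from fewer than $Ab$ caches. So the policy succeeds whenever the top $r$ contents receive at least $Ab$ requests.

Let $Q$ be the number of requests for contents with $d_i\ge A$. The top $b$ contents receive at least $\min\{Q,Ab\}$ requests. Contents with $p_i\ge1/(2Cm)$ have total probability at least $1/2$, so
$$\mathbb EQ\ge\frac m2\,\mathbb P\Big({\rm Bin}\big(m-1,\tfrac1{2Cm}\big)\ge A-1\Big)\ge\delta m$$
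for large $m$, with $\delta>0$ independent of $p$. Changing one request changes $Q$ by at most $A$. Since $Ab=o(m)$, (F3) gives $\mathbb P(Q<Ab)=e^{-\Omega(m)}$. On this event we broadcast at most $m$ contents. The expected rate is thus at most $r+o(1)$, uniformly in $p$. ∎

### F. Proof of Theorem 5

(i) The rate $R(\Gamma,d)$ is achievable by definition. For the converse, fix any assignment of users to caches.

The function $\phi(S)=d(S)-|\Gamma(S)|$ is supermodular. For a set $K$, let $U(K)$ be a smallest maximizer of $\phi$ among its subsets. Let $K'\subseteq K$, $U=U(K)$ and $U'=U(K')$. Then
$$\phi(U\cap U')\ge\phi(U)+\phi(U')-\phi(U\cup U')\ge\phi(U'),$$
so $U'\subseteq U$.

Let $K_1$ be the whole catalog. If $K_a$ is not servable, then $\phi(U(K_a))>0$. Hence some user requesting a content $i_a\in U(K_a)$ is assigned to a cache that stores nothing from $U(K_a)$. Put $K_{a+1}=K_a\setminus\{i_a\}$.

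The process stops after $\rho\ge R(\Gamma,d)$ steps. The sets $U(K_a)$ are nested, so the cache chosen at step $a$ stores none of $i_a,\dots,i_\rho$. Given all other contents, the broadcast therefore determines Contents $i_1,\dots,i_\rho$ in turn. Its rate is at least $\rho$.

(ii) Let $a_{ij}$ be the fraction of Content $i$ on cache $j$. Let $\Gamma_\theta$ store $i$ on $j$ whenever $a_{ij}>\theta$, and let $t(\theta)$ be its average number of copies per content. Then $\int_0^1t(\theta)\,d\theta\le t$. So for any $\varepsilon\in(0,1)$, some $\theta\le1-\varepsilon$ satisfies
$$t(\theta)\le t':=\Big\lceil\frac{2(1-\theta)t}{1-\varepsilon^2}\Big\rceil .$$
The proof of Theorem 1, with $t'$ in place of $t$, gives a batch with $R(\Gamma_\theta,d)\ge(1-o(1))\Lambda m/t'$.

Under any assignment, at least this many contents have a user whose cache holds at most a fraction $\theta$ of the content. Each of them costs at least $1-\theta$. The rate is thus at least $(1-\varepsilon^2-o(1))\Lambda b/2$. Now let $\varepsilon\to0$.

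(iii) The upper bound is the scheme of [4]. For the lower bound, let a scheme have worst-case rate $R$, and put $s=\lfloor b/2\rfloor$. Choose $\lceil n/s\rceil$ batches such that every content is requested at least $2t$ times in one of them. Let $Y$ collect their broadcasts, and put $h_i=H(W_i\mid Y,W_1,\dots,W_{i-1})$, where $W_i$ is Content $i$. Then $\sum_ih_i\ge n-\lceil n/s\rceil R$.

Let $F_j$ be the set of contents decoded at cache $j$ in these batches. We have $\sum_{i\in F_j}h_i\le H(W_{F_j}\mid Y)\le k$. Every content lies in at least $2t$ of the sets $F_j$, so $\sum_ih_i\le mk/(2t)=n/2$. Hence $R\ge n/(2\lceil n/s\rceil)=(\frac14-o(1))b$. ∎

## VI. Related Work

The model is due to [1]. It was extended to resource pooling in [2] and to matching within clusters in [3]. These works bound the expected rate under known popularity, mainly Zipf, and [3] compares replication with coded delivery in that setting. Adversarial requests are considered in [6] for a paging version of the problem, where the measure is the competitive ratio.

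The closest combinatorial objects are combinatorial batch codes [7] and their multiset version [8]. They also rest on Hall's condition, and affine planes are among the constructions in [8]. They have no server, so they must bound the multiplicity of requests. Here multiplicities are unrestricted, and the number of contents removed is the quantity being optimized. Removing the hottest items to balance an adversarial load appears in [9]–[11], which give order-wise bounds on the size of a front-end cache.

Several of our arguments adapt known ideas. The second bound in Theorem 1 is the averaging argument used for disperser lower bounds [12]. Lemma 1 is a first-moment expansion estimate. The second optimization in Lemma 3 follows Lovász's method for decomposing a graph into parts of small degree [14]. The last step of Theorem 5(i) is the acyclic bound for index coding [15], and Theorem 5(iii) adapts the multiple-demand cut-set argument of [4].

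## VII. Conclusions

With flexible matching, a cache cluster can guarantee the Maddah-Ali–Niesen rate on every batch without knowing popularity, splitting contents, or coding. The guarantee is exact, up to rounding, when $n/m$ is below an absolute constant. When $t$ and $n/k$ are large, it holds to first order up to $n=em$, and larger catalogs cost an additional factor $\ln(n/m)$.

We have not determined the best constant in Theorem 3. Proposition 1 suggests that exactness may persist up to $n\approx m$. The optimal leading constant for schemes that combine matching, splitting and coding also remains open.

## References

[1] S. Moharir and N. Karamchandani, "Content replication in large distributed caches," arXiv:1603.09153.

[2] K. S. Reddy, S. Moharir and N. Karamchandani, "Resource pooling in large-scale content delivery systems," arXiv:1802.03287.

[3] J. Hachem, N. Karamchandani, S. Moharir and S. Diggavi, "Caching with partial adaptive matching," arXiv:1705.03852.

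[4] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[5] Q. Yu, M. A. Maddah-Ali and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[6] R. Vaze and S. Moharir, "Paging with multiple caches," arXiv:1602.07195.

[7] M. B. Paterson, D. R. Stinson and R. Wei, "Combinatorial batch codes," *Adv. Math. Commun.*, 2009.

[8] H. Zhang, E. Yaakobi and N. Silberstein, "Multiset combinatorial batch codes," *Des. Codes Cryptogr.*, 2018.

[9] B. Fan, H. Lim, D. G. Andersen and M. Kaminsky, "Small cache, big effect: Provable load balancing for randomly partitioned cluster services," *ACM SoCC*, 2011.

[10] W. Chu, X. Guan, J. C. S. Lui, Z. Cai and X. Shi, "Secure cache provision: Provable DDoS prevention for randomly partitioned services with replication," *IEEE ICDCS Workshops*, 2013.

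[11] Z. Liu et al., "DistCache: Provable load balancing for large-scale storage systems with distributed caching," arXiv:1901.08200.

[12] J. Radhakrishnan and A. Ta-Shma, "Bounds for dispersers, extractors, and depth-two superconcentrators," *SIAM J. Discrete Math.*, 2000.

[13] S. Jukna, *Extremal Combinatorics*, 2nd ed., Springer, 2011, Ch. 2.

[14] L. Lovász, "On decomposition of graphs," *Studia Sci. Math. Hungar.*, 1966.

[15] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[16] A. Panconesi and A. Srinivasan, "Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds," *SIAM J. Comput.*, 1997.

[17] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, 1983.

[18] C. McDiarmid, "On the method of bounded differences," *Surveys in Combinatorics*, 1989.

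## Appendix

**Proof of Lemma 1.** In one partition, $S$ avoids $j$ specified blocks with probability at most $(1-j/b)^s\le q^{js}$. The partitions are independent, so for every set $J$ of caches,
$$\mathbb P(\Gamma(S)\cap J=\emptyset)\le q^{s|J|}. \tag{4}$$
Note also that $m\ge t\to\infty$ and $k\le Ct$.

(a) In each partition, reveal the positions of the members of $S$ one at a time. After $j$ have been placed, the next one lands in an occupied block with probability at most $j(k-1)/(n-j)\le j/b\le\sigma$. So $ts-|\Gamma(S)|$ is stochastically dominated by ${\rm Bin}(ts,\sigma)$.

Put $z=e\sigma/\gamma\le1/e$. For $\gamma t\ge1$, the probability that some set of size $s$ fails is at most
$$\binom ns z^{\gamma ts}\le\Big(\frac{e^2k}{\gamma}z^{\gamma t-1}\Big)^s\le\Big(\frac{e^3Ct}{\gamma}e^{-\gamma t}\Big)^s .$$
The sum over $s\ge1$ tends to zero.

(b) By (4) and (F1), a fixed set fails with probability at most $e^{-2\gamma^2m}$. The number of sets with $s\le10b$ is at most $(eCt/10)^{10m/t}=e^{o(m)}$.

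(c) Put $h=\lceil m/(4\sigma)\rceil$. Since $4e\sigma\le e^{\sigma/2}$ for $\sigma\ge10$, a fixed set fails with probability at most
$$\binom mhe^{-\sigma h}\le(4e\sigma e^{-\sigma})^h\le e^{-m/8}.$$
There are at most $(eC/\alpha)^{\alpha m}\le e^{m/10}$ sets to consider.

(d) Fix $h$ caches, and apply (4) and (F1) to the $n$ events that a content is absent from all of them. The failure probability is at most $e^{-2\gamma^2m^2/n}\le e^{-2\gamma^2m/C}$. There are at most $(e\gamma t)^{m/(\gamma t)}=e^{o(m)}$ choices of caches. ∎

**Proof of Lemma 2.** Fix $X$ with $|X|=s\ge1$ and $\sigma=s/b\le1.06$. Let $Y$ be the number of members of $X$ in a given block. Then $w(X,X)$ is the sum of $Y(Y-1)$ over all blocks of the $\tau$ partitions. The $\ell$th factorial moment of $Y$ is at most $\sigma^\ell$. Hence $\mathbb EY(Y-1)\le\sigma^2$ and $\mathbb P(Y=\ell)\le\sigma^\ell/\ell!$.

Put $D=\ln(10k/\sigma)=\ln(10n/s)$ and $\lambda=\delta D/k$, where $\delta\le1/2$ is chosen below. The function $y\mapsto\ln(10y/\sigma)/y$ decreases on $[1,\infty)$. So for $2\le\ell\le k$, the number $z=\lambda\ell(\ell-1)$ satisfies $z/\delta\le(\ell-1)\ln(10\ell/\sigma)$. By convexity,
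$$e^z-1-z\le z(e^z-1)\le2\delta z\,e^{z/(2\delta)}\le2\delta z\,(10\ell/\sigma)^{(\ell-1)/2}.$$
Taking expectations gives
$$\mathbb Ee^{\lambda Y(Y-1)}\le1+\lambda\sigma^2+2\delta\lambda\sigma\sum_{\ell\ge2}\frac{(11\ell)^{(\ell-1)/2}}{(\ell-2)!}.$$
The series converges, so an absolute choice of $\delta$ makes the right side at most $1+1.08\lambda\sigma$.

By (F2) and the independence of the partitions, $\mathbb Ee^{\lambda w(X,X)}\le e^{1.08\lambda\tau s}$. Markov's inequality gives
$$\mathbb P\big(w(X,X)\ge(1.08\,\tau+k/\delta)s\big)\le e^{-Ds}.$$
The union bound over all $X$ is at most $\sum_{s\ge1}(e/10)^s<1/2$. Finally, $1.08\,\tau+k/\delta\le0.56\,t$ when $t/k$ is large enough. ∎

**Proof of Lemma 3.** We first divide $\mathcal H$ into layers. Put $\mathcal H_1=\mathcal H$. While $\mathcal H_a$ is nonempty, let $\mathcal H_{a+1}$ be a subset $X\subseteq\mathcal H_a$ that maximizes
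$$w(X,\mathcal H_a)+\tfrac12w(X,X)-0.85\,t|X| .$$
The value at $\emptyset$ is zero, and the value at $\mathcal H_a$ is at most $(0.84-0.85)t|\mathcal H_a|<0$. So the layer $L_a=\mathcal H_a\setminus\mathcal H_{a+1}$ is nonempty, and the process ends. Adding a member of $L_a$ to the maximizer cannot increase the value, so
$$w(i,\mathcal H_a)+w(i,\mathcal H_{a+1})\le0.85\,t\qquad\text{for }i\in L_a. \tag{5}$$

Next we choose $K_1,K_2,\dots$ in order. Write $K_{<a}=K_1\cup\dots\cup K_{a-1}$. Let $K_a$ be a subset $X\subseteq L_a$ that maximizes
$$\sum_{i\in X}\big(v_i-\tfrac12-2w(i,K_{<a})\big)-\tfrac12w(X,X).$$
For $i\in L_a$, put $\ell_i=2w(i,K_{<a})+w(i,K_a)$. Adding or removing one element cannot increase the objective, and $\ell_i$ and $v_i$ are integers. Therefore
$$\ell_i\le v_i-1=t-d_i\quad(i\in K_a),\qquad \ell_i\ge v_i\quad(i\in L_a\setminus K_a). \tag{6}$$
Let $K=\bigcup_aK_a$.

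To see that $K$ is servable, consider a block that meets $K$. It is stored on one or two caches. Among its members in $K$, take those in the earliest layer. If there is only one, give it all the caches of the block. Otherwise, give those caches to distinct such members.

A member $i\in K_a$ of the block loses at most two of these caches if the block meets $K_{<a}$. Otherwise, it loses at most as many caches as there are other members of $K_a$ in the block. In total it loses at most $\ell_i$ of its $t$ caches. By (6), it keeps at least $d_i$.

Finally, sum the second inequality in (6) over $\mathcal H\setminus K$. Each $j\in K_a$ contributes at most
$$w(j,L_a)+2w(j,\mathcal H_{a+1})=w(j,\mathcal H_a)+w(j,\mathcal H_{a+1}),$$
which is at most $0.85\,t$ by (5). ∎
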